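# Ranks are not free: bounds on optimal comparison-based optimization of the sphere with d + k evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Auger and Teytaud used dynamic programming to define an optimal optimization algorithm that sees only the ranking of all its past evaluations. They tested an approximation of it with a budget slightly above the dimension d. This paper bounds the loss of the exact algorithm on the sphere functions ‖x − θ‖², θ ∈ [0,1]^d, after d + k evaluations, for 0 ≤ k ≤ d/ln d. Exact fitness values give loss zero as soon as k = 1. For ranks, the classical counting argument only gives a lower bound of order 1/d.

Our main result is that, for uniform θ, every comparison-based algorithm has expected loss Ω(1/(k + √d)), even if it is adaptive and randomized. We construct algorithms with expected loss O(1/(k + d^{1/3})). The optimal expected loss is therefore Θ(1/k) for √d ≤ k ≤ d/ln d; a gap remains for smaller k. For the worst-case loss of deterministic algorithms we obtain the exact order, d/(k + d^{1/3})², in the whole range. The lower bounds combine the Borsuk–Ulam theorem with a packing argument, and remain valid when arbitrary affine functions of θ may be ranked.

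**Key words:** Comparison-Based Optimization, Expensive Optimization, Lower Bounds, Borsuk–Ulam Theorem, Order Statistics.

## 1 Introduction

Many search heuristics use fitness values only through their order. This makes them robust [6], and it is natural to ask how many evaluations the robustness costs. The question matters most in expensive optimization, where the budget may barely exceed the number of variables.

The paper of Auger and Teytaud [2] has two parts. The first concerns No-Free-Lunch theorems, and has been revisited in [1, 18] among others. The second derives from Bellman's principle an optimal algorithm for a given prior and budget. Its running example is the sphere function with a uniformly distributed optimum. The algorithm is then adapted so that it sees only the ranking of the whole archive, and an approximation called UNLEO is run on an ℓ₁ benchmark with d + 4 evaluations, for d ≤ 4. The loss of the ideal comparison-based algorithm is not estimated in [2]. This loss is the limit of what any improvement of the planning method can achieve.

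The known general lower bounds for comparison-based algorithms count the possible runs. Teytaud and Gelly [17] bound the branching factor, and Fournier and Teytaud [5] refine the count with VC-dimension and sign patterns. When all of about d points are ranked, there may be about d! runs, and counting gives a squared error of order 1/d only.

Other results concern different models. The bounds of [9] require isotropic sampling, and those of [10, 16] charge for each pairwise comparison. Pan, Xia and Chan [12] study the recovery of a gradient direction from rankings. For a known isotropic quadratic they determine the one-round complexity up to logarithmic factors, while their adaptive lower bound relies on an unknown Hessian. In source coding, a vector has long been described by the order of its coordinates [3], or of a fixed family of linear measurements [11]. To our knowledge, none of these works improves on counting for unrestricted adaptive algorithms on the sphere with a budget close to d.

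We show that counting is off by a polynomial factor in this regime. Let A(d,n) be the optimal expected squared error after n ranked evaluations, for θ uniform in the cube. Let W(d,n) be the optimal worst-case squared error of deterministic algorithms. For 0 ≤ k ≤ d/ln d, with absolute constants,

$$\frac{c}{k+\sqrt d}\le A(d,d+k)\le \frac{C}{k+d^{1/3}},\qquad W(d,d+k)\asymp\frac{d}{(k+d^{1/3})^2}.$$

The reason is that a ranking does not detect an increasing distortion of the values. With only k redundant evaluations, some distortion with about k oscillations is the effect of a displacement of θ. The difficulty is to show that an adaptive algorithm cannot make this displacement short. We prove that the displacement, together with about log k bits per evaluation, determines the entire run. The displacements of different runs must then be spread out, so they cannot all be short.

Section 2 gives the definitions and the two lemmas behind this argument. Section 3 treats the worst case and Section 4 the average case. Section 5 constructs the algorithms, and applies one of them to the benchmark of [2].

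## 2 Preliminaries on comparison-based algorithms

We first define the optimal losses, and then move to a more general query model in which the lower bounds are proved.

### 2.1 Optimal losses

For x, θ ∈ [0,1]^d, let f(x,θ) = ‖x − θ‖², as in [2, Example 1]. Coordinates are written as superscripts, and ‖·‖ is the Euclidean norm. The *ranking* of a list of numbers is the collection of the signs of their pairwise differences.

**Definition 2.1.** *A comparison-based algorithm with budget n chooses x₁, …, x_n ∈ [0,1]^d. Each x_i depends only on the ranking of f(x₁,θ), …, f(x_{i−1},θ) and on an independent random seed. From the final ranking and the seed, it outputs a point x̂. We set*

$$A(d,n)=\inf\ \mathbb E\|\hat x-\theta\|^2,\qquad W(d,n)=\inf\ \sup_{\theta\in[0,1]^d}\|\hat x-\theta\|^2 .$$

*In A, θ is uniform on [0,1]^d and the infimum is over all algorithms. In W, the infimum is over deterministic algorithms.*

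Thus A(d,n) is the Bellman value, on the sphere functions, of the comparison-based problem of [2, Section 5.2.3]. There x̂ counts as one more iterate, so that the budget d + 4 corresponds to n = d + 3. Both losses are non-increasing in n. With exact values, the d + 1 points 0, e₁, …, e_d would determine θ.

We write n = d + k, k₊ = max(k,0) and k₋ = max(−k,0). The letters c and C denote positive absolute constants, and ≍ denotes equality up to such constants. We will use the bound

$$\operatorname{vol}\{z\in\mathbb R^d:\|z\|\le r\}\le (5r/\sqrt d)^d. \tag{1}$$

### 2.2 Affine queries

An *affine algorithm* chooses arbitrary affine functions ℓ_i(θ) = a_i·θ + b_i instead of points, and observes the ranking of the ℓ_i(θ). Definition 2.1 is the special case ℓ_i(θ) = ‖x_i‖² − 2x_i·θ, because the term ‖θ‖² cancels in every comparison. All our lower bounds are proved for affine algorithms.

By conditioning on the seed, we may assume that the algorithm is deterministic. We may also assume that it never repeats a function during a run: a repeated query can be replaced by a new one whose answer is ignored. There are finitely many runs, so ties then occur only for θ in a finite union of hyperplanes.

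For a permutation σ of {1, …, n}, the *cell* C_σ is the set of θ ∈ (0,1)^d whose run ends with ℓ_{σ(1)}(θ) < … < ℓ_{σ(n)}(θ). We only consider non-empty cells. The queries and the output are fixed on a cell. Put M = n − 1, and define the *gaps* of the cell and their gradients by

$$g_j=\ell_{\sigma(j+1)}-\ell_{\sigma(j)},\qquad u_j=a_{\sigma(j+1)}-a_{\sigma(j)}\qquad(1\le j\le M).$$

Their dependence on σ is left implicit. By induction on the queries,

$$C_\sigma=\{\theta\in(0,1)^d: g_j(\theta)>0\text{ for all }j\}.$$

The cells are therefore open and convex, and their volumes sum to 1.

For comparison, here is the counting bound, in the spirit of [17].

**Proposition 2.2 (Counting).** *W(d,n) ≥ A(d,n) ≥ (d/50)(2·n!)^{−2/d}.*

*Proof.* There are at most n! cells, so Eq. 1 gives ℙ(‖x̂ − θ‖ ≤ r) ≤ n!(5r/√d)^d. Choose r so that the right-hand side is 1/2. □

This bound has order 1/d for all 0 ≤ k ≤ d/ln d. It also shows that both losses are positive, and they are clearly at most d/4. By adjusting constants, we may therefore assume from now on that d is larger than any given absolute constant.

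**Definition 2.3 (Pattern).** *A vector s ∈ [−1,1]^M is a q-pattern if there is a set of fewer than q indices, called breaks, such that:*

- *s_j ∈ {−1,1} whenever j is not a break;*
- *s_j = s_{j+1} whenever neither j nor j + 1 is a break.*

The first lemma finds a displacement of θ that stretches and shrinks the gaps according to a pattern. It is a variant of the Hobby–Rice theorem [8], and we follow the usual proof [13]. We use the Borsuk–Ulam theorem: a continuous odd map from the unit sphere of ℝ^{m+1} to ℝ^m has a zero.

**Lemma 2.4 (Displacements).** *Let u₁, …, u_M ∈ ℝ^d and γ₁, …, γ_M > 0. Let h : ℝ^d → ℝ^J be continuous, odd and positively homogeneous. Assume that q = M − d + J + 1 ≥ 1. Then there is a vector v with h(v) = 0 such that one of the following holds:*

*(a) v ≠ 0 and u_j·v = 0 for all j;*

*(b) u_j·v = s_jγ_j for all j, where s is a q-pattern.*

*Proof.* For z ∈ ℝ^q∖{0}, cut [0,M] into consecutive intervals of lengths M|z_r|/‖z‖₁, r = 1, …, q. Let φ_z equal sign(z_r) on the r-th interval, and put s_j(z) = ∫_{j−1}^{j} φ_z. The map z ↦ s(z) is continuous and odd. Each s(z) is a q-pattern: take as breaks the integers ⌈y⌉, for y among the positive ones of the q − 1 cut points.

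Extend ‖z‖₁s(z) by 0 at z = 0. The map

$$(z,v)\mapsto\Big(\big(u_j\cdot v-\|z\|_1s_j(z)\gamma_j\big)_{j\le M},\ h(v)\Big)$$

is continuous and odd from ℝ^{q+d} = ℝ^{M+J+1} to ℝ^{M+J}. It thus vanishes at some (z,v) ≠ 0. If z = 0 we have (a). Otherwise v/‖z‖₁ satisfies (b). □

For the gaps of a cell, q = k + J. The second lemma handles adaptivity.

**Lemma 2.5 (Packing).** *Consider a deterministic affine algorithm with n ≤ d + d/ln d. Let 1 ≤ q ≤ d²/2, let ρ, α > 0, and let 𝒢 be a set of cells. Assume that for each σ ∈ 𝒢 there are positive numbers γ_j, a q-pattern s and a vector v_σ, all depending on σ, such that*

$$\|v_\sigma\|\le\rho\quad\text{and}\quad u_j\cdot v_\sigma=s_j\gamma_j\text{ for all }j .$$

*Put T_σ = {w : ‖w‖ ≤ ρ and |u_j·w| < γ_j for all j}. If Σ_{σ∈𝒢} vol(T_σ) ≥ α^d, then*

$$\rho\ge\frac{\alpha\sqrt d}{150\,q}.$$

*Proof.* For σ ∈ 𝒢, cut the list σ(1), …, σ(n) after each position that is a break. This gives at most q blocks, and all the gaps inside a block have the same sign s_j. Label each query by the index of its block and by this sign, using + for a block of size one. There are at most (2q)^n labellings of the queries.

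Let z ∈ v_σ + T_σ. If j is not a break, then u_j·z has the sign s_j. So, inside a block of sign ε, the order of the queries under σ is the strict order of the numbers ε a_i·z.

Suppose that σ and σ′ have the same labelling, and that z lies in both v_σ + T_σ and v_{σ′} + T_{σ′}. We show by induction on i that σ and σ′ order the first i queries in the same way. If this holds for i − 1, then the two runs use the same functions ℓ₁, …, ℓ_i. Two of these queries in different blocks are ordered by their block indices. Two in the same block are ordered by the numbers ε a·z, which are the same in both runs. This completes the induction, and σ = σ′.

Hence no point lies in more than (2q)^n of the sets v_σ + T_σ. These sets are contained in the ball of radius 2ρ, so Eq. 1 gives

$$\alpha^d\le(2q)^n(10\rho/\sqrt d)^d .$$

Finally, (2q)^{n/d} ≤ 2q(d²)^{1/ln d} = 2e²q, and 20e² < 150. □

## 3 The worst case

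**Theorem 3.1 (Optimal worst-case loss).** *For d ≥ 2 and every integer k with −d < k ≤ d/ln d,*

$$W(d,d+k)\asymp k_-+\frac{d}{(k_++d^{1/3})^2}.$$

*Proof.* The upper bound is Proposition 5.2. For the lower bound, fix a deterministic affine algorithm and let ρ² be its worst-case loss. Put D_σ = C_σ ∩ (1/4,3/4)^d, and let 𝒢 be the set of σ for which D_σ is non-empty.

**Step 1: symmetric segments.** For θ₀ ∈ D_σ,

$$\|w\|_\infty\le\tfrac14\ \text{ and }\ |u_j\cdot w|\le g_j(\theta_0)\text{ for all }j\quad\Longrightarrow\quad\|w\|\le\rho. \tag{2}$$

Indeed, for 0 ≤ λ < 1 both points θ₀ ± λw lie in C_σ, so they are within ρ of the same output.

**Step 2: forcing a vector to be spread out.** We use a device of a kind familiar in the theory of widths [14]. Let 1 ≤ J < d, and let m(v) be the (J+1)-th largest of the numbers |v^i|. The vector with coordinates sign(v^i)(|v^i| − m(v))₊ has at most J non-zero entries. Let h(v) be its image under a J × d Vandermonde matrix, any J columns of which are independent.

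The map h is continuous, odd and positively homogeneous. If h(v) = 0, then m(v) = ‖v‖_∞, and therefore

$$\|v\|\ge\sqrt{J+1}\,\|v\|_\infty. \tag{3}$$

**Step 3: a centre for each cell.** The change of variables (θ,w) ↦ (θ + w, θ − w) and the convexity of D_σ give

$$\int_{D_\sigma}\operatorname{vol}\{w:\theta\pm w\in D_\sigma\}\,d\theta=2^{-d}\operatorname{vol}(D_\sigma)^2 .$$

Choose θ_σ ∈ D_σ at which the integrand is at least 2^{−d}vol(D_σ), and put γ_j = g_j(θ_σ). If both points θ_σ ± w lie in D_σ, then |u_j·w| < γ_j for all j, and ‖w‖ ≤ ρ. The sets T_σ of Lemma 2.5 thus satisfy Σ_{σ∈𝒢} vol(T_σ) ≥ 4^{−d}.

**Step 4: the case k ≥ 0.** Take J = ⌈d^{1/3}⌉. If ρ² ≥ (J+1)/16 we are done, so assume the contrary. For σ ∈ 𝒢, let v be given by Lemma 2.4.

Suppose that we are in case (a), or that ‖v‖_∞ > 1/4. Then w = v/(4‖v‖_∞) satisfies the hypothesis of Eq. 2, and Eq. 3 gives ρ ≥ √(J+1)/4. This is a contradiction.

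So we are in case (b) with ‖v‖_∞ ≤ 1/4, and Eq. 2 gives ‖v‖ ≤ ρ. Lemma 2.5 with α = 1/4 yields ρ ≥ √d/(600(k+J)).

**Step 5: the case k < 0.** By monotonicity and Step 4, ρ² ≥ c d^{1/3}. Now take J = |k| and any σ ∈ 𝒢. The vectors orthogonal to all the u_j form a space of dimension at least J + 1. By the Borsuk–Ulam theorem, it contains some v ≠ 0 with h(v) = 0. Applying Eq. 2 and Eq. 3 to v/(4‖v‖_∞) gives ρ² ≥ |k|/16. □

## 4 The average case

We come to the main result, which concerns the criterion optimized in [2].

**Theorem 4.1 (Optimal expected loss).** *For d ≥ 2 and every integer k with 0 ≤ k ≤ d/ln d,*

$$\frac{c}{k+\sqrt d}\le A(d,d+k)\le\frac{C}{k+d^{1/3}}.$$

*In particular, A(d,d+k) ≍ 1/k for √d ≤ k ≤ d/ln d.*

A cell of small variance may contain long segments, so Eq. 2 is no longer available. We replace it by a Cramér–Rao inequality for the posterior distribution, in the spirit of the van Trees inequality [7]. The posterior is uniform on a cell and has infinite Fisher information. We therefore first reveal some side information that makes it smooth. Two auxiliary facts, Lemmas 4.2 and 4.3, are proved after the theorem.

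*Proof of Theorem 4.1.* The upper bound is Proposition 5.4. For the lower bound, fix a deterministic affine algorithm and put

$$R=\mathbb E\|\hat x-\theta\|^2,\qquad K=k+\lceil\sqrt d\rceil,\qquad t=K/d .$$

As d is large, 14K < d. We may assume that R ≤ 1/(2880K), since otherwise there is nothing to prove.

**Step 1: side information.** Define χ on ℝ by χ(y) = sin²(πy/(2t)) on [0,t], χ = 1 on [t,1−t], χ(y) = χ(1−y) on [1−t,1], and χ = 0 elsewhere. Its derivative is Lipschitz. The function β = −(ln χ)″ equals π²/(2t²χ) on (0,t) ∪ (1−t,1), and 0 on (t,1−t). Hence

$$\int_0^1(1-\chi)=t,\qquad\int_0^1\beta\chi=\pi^2/t. \tag{4}$$

Let C_σ be the cell containing θ. Given θ, form a random set I by including each coordinate i independently with probability 1 − χ(θ^i). Let Γ₁, …, Γ_M be independent of each other and of (θ,I), with density y²e^{−y}/2 on (0,∞). Thus 𝔼Γ_j = 3 and 𝔼Γ_j^{−2} = 1/2. Put

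$$\tau_j=\Gamma_j/g_j(\theta),\qquad Z=\big(\sigma,\ I,\ (\theta^i)_{i\in I},\ (\tau_j)_{j\le M}\big).$$

By Bayes' formula, given Z, the coordinates outside I have a density proportional to

$$\prod_{i\notin I}\chi(\theta^i)\ \prod_{j\le M} \big(g_j(\theta)_+\big)^3\,e^{-\tau_jg_j(\theta)}. \tag{5}$$

This function has compact support and a Lipschitz gradient, and the set where it is positive is convex. For i ∉ I, put B_i = 𝔼[β(θ^i) | Z]. For every v vanishing on I, Lemma 4.2 gives

$$\|v\|^4\le\operatorname{Var}(v\cdot\theta\mid Z)\Big(\sum_{i\notin I}B_i(v^i)^2+3\sum_j(\tau_j\,u_j\cdot v)^2\,\mathbb E[\Gamma_j^{-2}\mid Z]\Big). \tag{6}$$

**Step 2: good cells.** Given σ, let θ′ be uniform on C_σ and independent of everything else. We consider six non-negative functions of Z.

| Variable | Bound on its expectation |
|---|---|
| R_σ = 𝔼[‖x̂ − θ‖² ∣ σ] | R |
| S = 𝔼[‖x̂ − θ‖² ∣ Z] | R |
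| the cardinality of I | K |
| B = Σ_{i∉I} B_i | 10K³ |
| G = Σ_j 𝔼[Γ_j^{−2} ∣ Z] | d |
| L = Σ_j 𝔼[ln(1 + τ_j g_j(θ′)) ∣ Z] | 3M |

The third and fourth bounds follow from Eq. 4. In particular 𝔼B = π²d²/K ≤ 10K³, because K ≥ √d. The fifth holds since 𝔼G = M/2. For the last one, write

$$\ln\big(1+\tau_jg_j(\theta')\big)\le\ln(1+\Gamma_j)+\Big(\ln\frac{g_j(\theta')}{g_j(\theta)}\Big)_+ .$$

By Jensen's inequality and Lemma 4.3 applied in each cell, the expectation is at most ln 4 + ln 2 < 3.

By Markov's inequality, with probability at least 1/2 each of the six variables is at most 12 times its bound in the table. Let 𝒢 be the set of cells on which this event has positive probability. Then Σ_{σ∈𝒢} vol(C_σ) ≥ 1/2. For each σ ∈ 𝒢, fix a value of Z in the event, with first component σ, for which Eq. 6 holds. Put γ_j = 1/τ_j.

**Step 3: a short displacement in each good cell.** We impose three groups of linear conditions on v:

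- v^i = 0 for i ∈ I. These are at most 12K conditions.
- v^i = 0 whenever B_i > 120K². These are at most K conditions, since B ≤ 120K³.
- v is orthogonal to the eigenvectors of Cov(θ | Z) with eigenvalue greater than 12R/K. These are at most K conditions, since the trace is at most S ≤ 12R.

Write them as h(v) = 0, with h linear and J = 14K. Let v be given by Lemma 2.4, with q = k + J ≤ 15K. In case (b) we have |τ_j u_j·v| ≤ 1, and Eq. 6 gives

$$\|v\|^4\le\frac{12R}{K}\|v\|^2\big(120K^2\|v\|^2+36d\big)\le\frac12\|v\|^4+\frac{432\,dR}{K}\|v\|^2 .$$

In case (a) the same inequality holds without the last term, which contradicts v ≠ 0. So we are in case (b), and

$$\|v\|^2\le\rho^2:=864\,dR/K. \tag{7}$$

**Step 4: the sets T_σ are large.** Let D be the set of y ∈ C_σ such that

$$\|y-\hat x\|^2\le48R\quad\text{and}\quad\sum_j\ln\big(1+\tau_jg_j(y)\big)\le144M .$$

Since R_σ ≤ 12R and L ≤ 36M, Markov's inequality gives vol(D) ≥ vol(C_σ)/2.

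Classify the points of D by the positive integers m_j = 1 + ⌊τ_j g_j(y)⌋. These satisfy ∏_j m_j ≤ e^{144M}, so the number of classes is at most

$$e^{288M}\sum_{m_1,\dots,m_M\ge1}\ \prod_j m_j^{-2}\le e^{289M}.$$

Take a class of largest volume and a point y₀ in it. For every y in this class, w = y − y₀ satisfies |u_j·w| < γ_j for all j, and ‖w‖² ≤ 192R ≤ ρ². Thus T_σ contains a translate of the class. As M ≤ 2d,

$$\sum_{\sigma\in\mathcal G}\operatorname{vol}(T_\sigma)\ge\tfrac14e^{-289M}\ge\alpha^d$$

for an absolute constant α > 0.

**Step 5: conclusion.** Lemma 2.5 gives ρ ≥ c√d/K. By Eq. 7, R ≥ c/K. □

It remains to prove the two lemmas. The first is a standard form of the Cramér–Rao inequality.

**Lemma 4.2.** *Let X have a density p with locally Lipschitz gradient, such that {p > 0} is convex. Assume that p and its derivatives of order one and two decay exponentially at infinity. Then, for every v,*

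$$\|v\|^4\le\operatorname{Var}(v\cdot X)\ \mathbb E\big[-\partial_v^2\ln p(X)\big].$$

*Proof.* Integration by parts gives ∫ v·(x − 𝔼X) ∂_v p(x) dx = −‖v‖². The derivatives of p vanish almost everywhere outside {p > 0}. By the Cauchy–Schwarz inequality,

$$\|v\|^4\le\operatorname{Var}(v\cdot X)\int_{p>0}(\partial_vp)^2/p .$$

Almost everywhere on {p > 0}, we have (∂_v p)²/p = ∂_v²p − p ∂_v² ln p. The integral of ∂_v²p is zero. □

**Lemma 4.3.** *Let X and X′ be independent, with the same log-concave density. Let g be affine, with g(X) > 0 almost surely. Then 𝔼(ln(g(X′)/g(X)))₊ ≤ ln 2.*

*Proof.* We may assume that g is not constant. Marginals of log-concave functions are log-concave [15], so H(y) = ℙ(g(X) > y) is log-concave. Since H(0) = 1, we have H(λy) ≤ H(y)^λ for λ ≥ 1 and y ≥ 0. The variable H(g(X)) is uniform on [0,1], so

$$\mathbb P\big(g(X')>\lambda g(X)\big)\le\mathbb E\,H(g(X))^\lambda=\frac1{1+\lambda}.$$

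Integrating against dλ/λ on [1,∞) gives ln 2. □

The term √d in Theorem 4.1 comes from the faces of the cube. It disappears for a Gaussian prior.

**Proposition 4.4.** *If θ is standard Gaussian in ℝ^d and 0 ≤ k ≤ d/ln d, then every affine algorithm with d + k queries has 𝔼‖x̂ − θ‖² ≥ c/(k+1).*

*Proof.* Repeat the proof with cells in ℝ^d, K = k + 1 and I = ∅. In Eq. 5, the first product becomes e^{−‖θ‖²/2}. Then B_i = 1 ≤ 120K² for all i, so the variable B is not needed. Draw θ′ from the prior conditioned on C_σ, which is log-concave. Measure the cells, the set D and its classes by the Gaussian measure. Lebesgue measure dominates the Gaussian measure, so the conclusion of Step 4 is unchanged. For the same reason, the proof of Proposition 2.2 still covers bounded d. □

## 5 The design of algorithms for small budgets

We now return to genuine evaluations in [0,1]^d. The constructions also apply to the benchmark used for UNLEO in [2],

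$$f_1(x,\theta)=\frac1d\sum_i|x^i-\theta^i| .$$

### 5.1 Elementary queries

Let r ∈ {8,9} be such that d − r is even, and let η = d^{−10}. An *elementary query* is a constant in [0,2], a coordinate θ^i, or a sum θ^i + θ^{i′} of two distinct coordinates, where i, i′ > r.

**Lemma 5.1.** *On f or on f₁, a comparison-based algorithm can find θ¹, …, θ^r within η using b = O(ln d) evaluations. It can then make elementary queries at the cost of one evaluation each, and observe the ranking of their values, each perturbed by at most η.*

*Proof.* Comparing two points that differ only in coordinate i tells us on which side of their midpoint θ^i lies. Bisection thus gives estimates θ̂^i within δ = η/12, for i ≤ r. After reflecting some of these r coordinates, we may assume that θ^i, θ̂^i ≥ 1/2.

For the sphere,

$$\frac{f(0,\theta)-f(\delta w,\theta)}{2\delta}=w\cdot\theta-\frac\delta2\|w\|^2 .$$

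Use w = e_i, w = e_i + e_{i′}, or w = (y/θ̂¹)e₁ for the constant y. The point δw is in the cube, and the error is at most 8δ + 4δ = η.

For f₁, consider d(f₁(0,θ) − f₁(x,θ))/2, which is a sum over the coordinates. A coordinate x^i = 0 contributes 0, and a coordinate x^i = 1 contributes θ^i − 1/2. For i ≤ 8, a coordinate x^i ∈ [0,1/2] contributes x^i/2. The first eight coordinates can therefore add any constant in [0,2], and every elementary query is obtained exactly. □

For an integer K ≤ d/2, the *marks* are the constants j/K with 0 < j < 2K. They give an absolute scale to the ranking.

### 5.2 Upper bounds

**Proposition 5.2.** *The upper bound of Theorem 3.1 holds.*

*Proof.* Once the marks have been queried, the rank of a queried coordinate determines it within 1/(2K) + 2η ≤ 1/K.

If k ≥ d^{1/3}, take K = ⌊(k − b)/2⌋ ≥ k/3 and query all the coordinates i > r. The loss is at most d/K².

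Otherwise, take K = ⌈d^{1/3}⌉ and query as many coordinates as the budget allows. At most k₋ + 2K + b coordinates remain unknown; this also holds if the budget runs out before all the marks are queried. Estimate these coordinates by 1/2. The loss is at most d/K² + (k₋ + 2K + b)/4. □

On average, the order of the values between two consecutive marks is also useful. As in permutation coding [3], we estimate each value by an expected order statistic. The variance bound below follows Bobkov and Ledoux [4].

**Lemma 5.3.** *Let X₁, …, X_m be i.i.d. with a density on [0,2]. Assume that on each interval ((j−1)/K, j/K) this density is either zero, or positive and monotone. From the ranking of the X_i and the marks, one can compute estimates X̂_i with 𝔼 Σ_i (X_i − X̂_i)² ≤ 2/K.*

*Proof.* Condition on the interval containing each variable. The m′ variables of one interval are then i.i.d., with a monotone density p, distribution function F and quantile function Q. Estimate the i-th smallest, X_{(i)}, by its expectation.

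We have X_{(i)} = Q(U_i), where U_i has the law Beta(i, m′+1−i). The Poincaré inequality for this law (see [4]) states that

$$\operatorname{Var}Q(U_i)\le\frac{\mathbb E[U_i(1-U_i)Q'(U_i)^2]}{m'+1}.$$

The densities of the U_i sum to m′, so Σ_i Var X_{(i)} ≤ ∫ F(1−F)/p. If p is non-decreasing then F ≤ p/K, and if p is non-increasing then 1 − F ≤ p/K. The integral is thus at most 1/K². There are 2K intervals. □

**Proposition 5.4.** *The upper bound of Theorem 4.1 holds.*

*Proof.* The algorithms below take their queries from a fixed list of at most 3d elementary queries. Two marks differ by more than 2η. For any other pair in the list, the difference has density at most 1. So the perturbations of Lemma 5.1 change the run with probability O(d²η). Their effect on the expected loss, and that of the first r coordinates, is O(d^{−7}). We may therefore work with exact rankings.

If k ≥ d^{1/3}, take K = ⌊(k − b)/2⌋, and query the marks and all the coordinates i > r. By Lemma 5.3, the expected loss is O(1/k).

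For smaller k, we pay for the marks by skipping some coordinates. Let d^{1/3} ≤ K ≤ 2√d, and let t be the smallest multiple of 1/K that is at least 6√(K/d). Then t ≤ 7√(K/d) ≤ 1. Group the last d − r coordinates into P pairs (X_i,Y_i), so that d/3 ≤ P ≤ d/2. The algorithm is as follows.

1. Query the marks and all the sums S_i = X_i + Y_i. Call a pair *short* if S_i < t. This can be read from the ranking, because t is a mark.
2. Estimate each short pair by (0,0).
3. Query X_i for each other pair. Estimate this pair by (X̂_i, Ŝ_i − X̂_i), projected on the unit square.

The estimates Ŝ_i and X̂_i are those of Lemma 5.3. That lemma applies to the sums, whose density is triangular. Given the set of short pairs, it also applies to the queried X_i, which are i.i.d. with density proportional to min(1, 1 − t + x) on [0,1]. The squared error on a pair that is not short is at most 3(X_i − X̂_i)² + 2(S_i − Ŝ_i)². These pairs therefore contribute at most 10/K to the expected loss.

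The number ν of short pairs is binomial, with mean Pt²/2 ∈ [6K,13K]. They contribute at most 13Kt² = O(K²/d).

The algorithm uses at most b + 2K + d − ν evaluations. As b ≤ K, this is at most d whenever ν ≥ 3K. By Chernoff's bound, ℙ(ν < 3K) ≤ e^{−3K/4}. If the algorithm would exceed d evaluations, stop it and output any point of the cube. The expected loss is

$$O\big(1/K+K^2/d+d\,e^{-3K/4}\big).$$

Taking K = ⌈d^{1/3}⌉ gives A(d,d) = O(d^{−1/3}). □

### 5.3 Application to the benchmark of UNLEO

In [2, Table 1], the best reported mean fitness with d + 4 evaluations increases from d = 2 to d = 4. For the optimal algorithm, it must eventually tend to zero.

**Corollary 5.5.** *On f₁ with θ uniform, a comparison-based algorithm with budget d achieves 𝔼 f₁(x̂,θ) = O(d^{−3/4}).*

*Proof.* Run the pairing algorithm with K = ⌈√d⌉. By the Cauchy–Schwarz inequality, the pairs that are not short contribute at most √(10d/K) to 𝔼‖x̂ − θ‖₁. The short pairs contribute at most 13Kt. Both terms are O(d^{1/4}), and the exceptional events are negligible as before. Divide by d. □

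## 6 Conclusion

We have bounded the loss of the optimal comparison-based algorithm of Auger and Teytaud on the sphere functions, for budgets close to the dimension. Table 1 collects the orders of magnitude.

| Extra evaluations k | 1 ≤ k ≤ d^{1/3} | d^{1/3} ≤ k ≤ √d | √d ≤ k ≤ d/ln d |
|---|---|---|---|
| Exact values | 0 | 0 | 0 |
| Ranks, counting lower bound | 1/d | 1/d | 1/d |
| Ranks, uniform prior | between d^{−1/2} and d^{−1/3} | between d^{−1/2} and 1/k | 1/k |
| Ranks, deterministic worst case | d^{1/3} | d/k² | d/k² |

*Table 1: Squared distance to the optimum of the sphere function after d + k evaluations, up to absolute constants.*

The same results give the price of using ranks instead of values. Suppose that we want a root mean square error ε per coordinate, that is, a loss dε². The smallest sufficient budget is

- d + Θ(1/ε) in the deterministic worst case, for C(ln d)/d ≤ ε ≤ c d^{−1/3};
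- d + Θ(1/(dε²)) on average, for C√(ln d)/d ≤ ε ≤ c d^{−3/4}.

In these ranges, it is enough to query marks and coordinates in a single batch, after O(ln d) preliminary evaluations. No planning method, whatever its computational cost, improves the resulting loss by more than a constant factor.

Three limitations remain. First, we have not determined the order of A(d,d+k) for k = o(√d). The law 1/k fails for k = o(d^{1/3}), since the pairing algorithm exploits the faces of the cube. Second, the lower bounds use the fact that comparisons are affine in θ, so they do not cover f₁. Third, the constants are far from optimized, and the results describe the growth with d rather than the numerical values for d ≤ 4.
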